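# Instance-Optimal Linear Representation Learning from Non-IID Non-Isotropic Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression tasks that share a linear representation may have very different covariances, so that each task measures some directions of the representation far better than others. The guarantee of Zhang, Toso, Anderson and Matni for `De-bias & Feature-Whiten` (`DFW`) charges every task for its worst direction. It also pays for the mixing time and needs an accurate initial point. We give a polynomial-time algorithm, `De-bias, Anneal & Reweight` (`DAR`), that needs no initial point. After an explicit burn-in, its mean squared subspace error is within a factor $1+O(\epsilon)$ of the Cramér–Rao bound of the given instance. The guarantee is non-asymptotic and allows past noise to drive future covariates. We prove a matching local lower bound, including the leading constant. The gain over worst-case rates can be as large as the covariance condition number, even on instances where the burn-in depends on that number only logarithmically.

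## 1 Introduction

One reason to learn a representation from many sources is that the sources complement each other. A direction that one system barely excites may be strongly excited by another. We study how to use this fully in the model

$$y_i^{(t)}=F_t\Phi_\star x_i^{(t)}+w_i^{(t)},\qquad i\in[N],\ t\in[T].\tag{1}$$

The representation $\Phi_\star\in\mathbb R^{r\times d}$ is shared. The head $F_t\in\mathbb R^{d_y\times r}$, the covariance $\Sigma_t$ and the noise level $\sigma_t$ depend on the task, and the samples of a task form a dependent trajectory.

Zhang et al. [1] introduced `DFW` for this model. Their main theorem is a one-step contraction inside a small neighborhood of $\Phi_\star$. Write $\lambda=\lambda_{\min}(\frac1T\sum_tF_t^\top F_t)$. Keeping the step size that multiplies the noise in their update, the recursion settles, up to logarithms, at

$$\operatorname{dist}(\hat\Phi,\Phi_\star)\lesssim\frac{\sigma_{\rm avg}}{\lambda}\sqrt{\frac{\tau_{\rm mix}\,d}{NT}},\qquad \sigma_{\rm avg}^2=\frac1T\sum_t\frac{\sigma_t^2\|F_t\|^2}{\lambda_{\min}(\Sigma_t)}.\tag{2}$$

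This scales correctly in $NT$. However, it averages the worst-direction variances of the tasks, whereas an efficient estimator would add their information matrices. The two quantities can differ by an arbitrarily large factor. Later minimax results for well-conditioned designs do not address this gap.

**Contributions:**

- We replace the noise level in (2) by the inverse of the pooled Fisher information, with leading constant $1+O(\epsilon)$ and no mixing or logarithmic factor. We prove that this is optimal near each instance.
- We remove the initialization hypothesis. We also show that `DFW` itself can be trapped by a bad initial point, which addresses a question raised in [1].
- We allow feedback from noise to covariates. An example shows that in this case `DFW` has a bias that the main theorem of [1] does not account for.

**Theorem 1.1 (main result, informal).** *Let $\mathcal I$ be the Fisher information about the row space of $\Phi_\star$ in one sample from each task, with the heads unknown. After a burn-in, and up to an event of small probability, the output of `DAR` satisfies*

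$$\mathbb E\operatorname{dist}_F(\hat\Phi,\Phi_\star)^2\le(1+O(\epsilon))\frac{\operatorname{tr}\mathcal I^{-1}}{N}.$$

*For Gaussian noise independent of the covariates, no estimator improves on $(1-O(\epsilon))\operatorname{tr}\mathcal I^{-1}/N$ throughout an $O(N^{-1/2})$ neighborhood of the instance.*

### 1.1 Related Work

**Multi-task linear regression:** Early guarantees concern empirical risk minimization [2], moment methods [3] and alternating schemes [4, 5, 6]. Duchi et al. [7] treat heterogeneous noise using one scalar weight per task. Ding, Du and Fang [8] give a near-optimal first-order method under a restricted isometry condition.

The sharpest subspace bounds we know are those of Cai, Chakraborty and Kpotufe [9]. For independent samples and well-conditioned designs, they match up to constants the lower bound $\sqrt{d/(\lambda NT)}+\sqrt{d/(\lambda^2N^2T)}$ of Niu et al. [10]. They whiten all per-task least-squares estimates by one common matrix. We work in the regime where the first term dominates. There we obtain the optimal constant for each collection of covariances, using a different matrix weight for each task.

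**Dependent data:** Zhang et al. [11] move the mixing time into the burn-in for the excess risk of empirical risk minimization, without giving an algorithm. That feedback bias survives averaging over units is classical in panel data [12]. Our de-biasing step is a blocked, preconditioned form of the predictable weights of Deshpande et al. [13] and of reverse experience replay [14]. We do not claim that idea as new.

**Weighted subspace fitting:** Reweighting residuals by their estimated covariance goes back at least to Sampson [15]. Its small-noise efficiency is studied in [16, 17], and related local methods are used in weighted total least squares [18]. Weighted low-rank approximation is NP-hard in general [19]. Our contribution here is a global, finite-sample guarantee. To obtain it we borrow path-following from interior-point methods [20], in the form of a decreasing ridge parameter as in [21].

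## 2 Problem Formulation

**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. The letter $C$ without a subscript denotes universal constants. The accuracy $\epsilon$ lies in $(0,\epsilon_0]$ for a small universal $\epsilon_0$, and $\delta\in(0,1)$. For nonnegative scalars or positive semidefinite matrices, $X\approx Y$ means $(1-C\epsilon)Y\preceq X\preceq(1+C\epsilon)Y$. A random element $X$ of a Euclidean space is *$\Gamma$-subgaussian* if $\mathbb Ee^{\langle h,X\rangle}\le e^{\langle h,\Gamma h\rangle/2}$ for all $h$.

**Regression Model.** The $T$ trajectories in (1) are independent. Conditionally on $x^{(t)}_1,\dots,x^{(t)}_i$ and $w^{(t)}_1,\dots,w^{(t)}_{i-1}$, the noise $w_i^{(t)}$ is $\sigma_t^2I$-subgaussian. The numbers $\sigma_t>0$ are known. The covariances $\Sigma_t\succ0$ are unknown. Put

$$M_t=F_t\Phi_\star,\quad C_t=\sigma_t^2\Sigma_t^{-1},\quad\nu_t=\|C_t\|,\quad\nu_{\max}=\max_t\nu_t,\quad\kappa=\frac{\nu_{\max}}{\min_t\lambda_{\min}(C_t)}.$$

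**Multi-Task Operator Recovery.** We assume $1\le r<d$ and $\lambda>0$. The rows of $\Phi_\star$ are orthonormal, and the rows of $\Phi_\perp$ complete them to an orthonormal basis.

**Definition 2.1 (Subspace distances).** For $\Phi\in\mathbb R^{r\times d}$ with orthonormal rows, let $\operatorname{dist}(\Phi,\Phi_\star)=\|\Phi\Phi_\perp^\top\|$ and $\operatorname{dist}_F(\Phi,\Phi_\star)=\|\Phi\Phi_\perp^\top\|_F$.

**Definition 2.2 (Pooled information).** For $s\ge0$, let $S_t(s)=(\Phi_\perp C_t\Phi_\perp^\top+sI)^{-1}$. On $\mathbb R^{r\times(d-r)}$ define

$$\mathcal I_s(H)=\sum_tF_t^\top F_tHS_t(s),\qquad\|H\|_s^2=\langle H,\mathcal I_sH\rangle=\sum_t\|F_tHS_t(s)^{1/2}\|_F^2.$$

Write $\mathcal I=\mathcal I_0$.

The matrix $\sigma_t^2S_t(0)$ is the covariance of the residual from regressing $\Phi_\perp x$ on $\Phi_\star x$. The parameter $s$ caps each $S_t(s)$ at $I/s$, and $\mathcal I_s$ increases as $s$ decreases.

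## 3 Instance-Optimal Linear Representation Learning

We identify three limitations of `DFW` in §3.1, describe `DAR` in §3.2, and state its guarantees in §3.3.

### 3.1 Perils of Per-Task Whitening

`DFW` fits heads $\hat F_t$ by least squares on one batch. If $\hat M_t$ is the unconstrained least-squares estimate from a second batch, its update before orthonormalization is

$$\hat\Phi+\frac\eta T\sum_t\hat F_t^\top(\hat M_t-\hat F_t\hat\Phi).\tag{3}$$

The first limitation is that (3) weights the accurate and inaccurate directions of $\hat M_t$ equally. Section 4.1 quantifies the loss. The other two concern initialization and feedback.

**Proposition 3.1.** *Let $d=2$, $r=d_y=1$, $\Phi_\star=e_1^\top$ and $F_t=1$.*

1. *There are two covariances such that, if half of the tasks have each, then $e_2^\top$ is a locally attracting fixed point of infinite-sample `DFW` for every $\eta\in(0,1)$.*
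2. *There is a bounded, geometrically mixing process with martingale-difference noise for which the following holds. Take $T=n^3$ tasks, each with two independent batches of length $n\ge3$. One `DFW` step from $\Phi_\star$ with $\eta=1/2$ ends at distance at least $1/(32n)$ with probability at least $1-256/n$.*

In part 2, the main theorem of [1] would give $O(n^{-2}\log n)$. Its dependent-data statement therefore needs a further hypothesis, such as independence of the noise from the whole covariate sequence. The example does not affect its iid statement.

### 3.2 An Efficient Algorithm: `De-bias, Anneal & Reweight`

The inputs are $r$, the $\sigma_t$, the accuracy $\epsilon$, a length $n_0$ and a logarithmic parameter $L$. Set

$$K=\lceil4L\rceil,\qquad n=\frac{\epsilon N}{2K+2}.$$

Cut each trajectory into consecutive *cells* of $n_0$ samples. Let $P_t$ be the empirical second-moment matrix of the first cell, and put $\hat C_t=\sigma_t^2P_t^{-1}$.

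**De-biasing.** A *reading with budget $m$* uses the next $K$ consecutive blocks $I_1,\dots,I_K$ of unused cells. Block $I_1$ has $\lceil(1-2\epsilon)m/n_0\rceil$ cells, and block $I_j$ has $\lceil\epsilon2^{-j}m/n_0\rceil$ cells for $j\ge2$. This takes at most $m$ samples when $m\ge Kn_0/\epsilon$. Starting from $R_0=I_d$, each task computes

$$v_i=\frac{R_{j-1}^\top P_t^{-1}x_i}{|I_j|}\quad(i\in I_j),\qquad R_j=R_{j-1}-\sum_{i\in I_j}x_iv_i^\top,\qquad Y_t=\sum_iy_iv_i^\top.\tag{4}$$

The matrix $Y_t$ estimates $M_t$. Unlike a least-squares weight, $v_i$ does not depend on later covariates.

**Reweighting.** Given a rough estimate $\Phi_0$ with orthonormal complement $\Psi$, we represent subspaces as row spaces of $\Phi_0+D\Psi$. The kernel of this matrix is spanned by the columns of

$$U(D)=\Psi^\top-\Phi_0^\top D.$$

Given head estimates $\hat A_t$, weights $W_t\succ0$ and a new reading, the update is

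$$D_+=D+\operatorname*{argmin}_H\sum_t\big\|(Y_tU(D)-\hat A_tH)W_t^{1/2}\big\|_F^2.\tag{5}$$

**Annealing.** The efficient weight is the inverse covariance of the residual $Y_tU(D)$ at the true $D$. When $C_t$ is ill-conditioned, a small error in $D$ can change this weight greatly. We therefore use

$$W_t(D,s)=\big(U(D)^\top\hat C_tU(D)+sI\big)^{-1}$$

and lower $s$ through the levels

$$s_1=2rTd_y\max_t\|\hat C_t\|,\qquad s_k=2^{1-k}s_1\quad(k<K),\qquad s_K=0.$$

The estimate from one level will be accurate enough to compute the weights at the next.

A test decides when to stop lowering $s$. For a family of heads, weights and positive numbers $(A_t,W_t,c_t)_t$, define

$$a=\sup_{H\ne0}\frac{\sum_tc_t\|HW_t^{1/2}\|_F^2}{\sum_t\|A_tHW_t^{1/2}\|_F^2},\qquad b=\sup_{H\ne0}\frac{\max_tc_t\|HW_t^{1/2}\|_F^2}{\sum_t\|A_tHW_t^{1/2}\|_F^2},\tag{6}$$

and $\omega=(d_y+r+L)a+(rd+L)b$. Let $\hat\omega(D,s)$ be the value of $\omega$ for $(\hat A_t,W_t(D,s),\|\hat C_t\|)_t$.

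**Algorithm 1 (`DAR`).**

1. Take a reading with budget $n$. Let the rows of $\Phi_0$ be the top $r$ right singular vectors of the vertically stacked $Y_t$.
2. Take a second reading with budget $n$. Set $\hat A_t=Y_t\Phi_0^\top$, $D_0=0$ and $W_t=W_t(0,s_1)$.
3. For $k=1,\dots,2K$:
   - If $2\le k\le K$ and no test has failed, test whether $\hat\omega(D_{k-1},s_k)\le\epsilon^2n$. If so, set $W_t=W_t(D_{k-1},s_k)$. In all other cases keep the weights.
   - Take a reading with budget $m_k$, and obtain $D_k$ from $D_{k-1}$ by (5).
4. Return $\hat\Phi=(I+D_{2K}D_{2K}^\top)^{-1/2}(\Phi_0+D_{2K}\Psi)$.

The budgets are

$$m_k=n\quad(k\le K),\qquad m_{2K-j}=n+\epsilon2^{-j}N\quad(1\le j<K),\qquad m_{2K}=(1-3\epsilon)N.$$

All budgets and the first cell total at most $N$ when $n_0\le\epsilon N$. Each round solves one linear system and at most $T+1$ generalized eigenvalue problems, all of dimension $r(d-r)$. If a required inverse does not exist, the algorithm returns an arbitrary representation.

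### 3.3 Algorithm Guarantees

We use only one property of the covariates.

**Assumption 3.2 (Cell covariances).** With probability at least $1-\delta$, the empirical second-moment matrix of every cell of every task $t$ lies between $(1-\epsilon)\Sigma_t$ and $(1+\epsilon)\Sigma_t$. Call this event $\mathcal E$.

This covers the geometrically mixing setting of [1]. Suppose that each task has identically distributed covariates, that $\Sigma_t^{-1/2}x_i^{(t)}$ is $\gamma^2I$-subgaussian, and that $\beta(k)\le\Gamma_0\mu^k$. Appendix A.1 shows that one may then take

$$n_0=O\!\left(\frac{\tau\gamma^4(d+\log(NT/\delta))}{\epsilon^2}\right),\qquad\tau=1\vee\left\lceil\frac{\log(2\Gamma_0NT/\delta)}{\log(1/\mu)}\right\rceil.\tag{7}$$

From now on, $L$ is any number with

$$L\ge\log\frac{2d\,d_yNT\kappa(1+\mathsf{snr})}{\delta},\qquad\mathsf{snr}=\max_t\|M_tC_t^{-1/2}\|_F^2.$$

**Definition 3.3 (Weighted task diversity).** Let $a(s)$, $b(s)$ and $\omega(s)$ be the quantities (6) for the family $(F_t,S_t(s),\nu_t)_t$.

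These are noise-to-signal ratios. As $s\to\infty$, they converge to $a(\infty)=\sum_t\nu_t/(T\lambda)$ and $b(\infty)=\nu_{\max}/(T\lambda)$. The first of these appears in the burn-in of [1]. Section 4 bounds both ratios uniformly in $s$ for several families.

We say that the *burn-in holds at level $\rho\ge0$* if, for a large enough universal $C$,

$$N\ge C\left(\frac{L^2n_0}{\epsilon^2}+\frac{L}{\epsilon^3}\sup_{s\ge\rho}\omega(s)\right).\tag{8}$$

This implies $n\ge Kn_0/\epsilon$ and $\sup_{s\ge\rho}\omega(s)\le\epsilon^2n/4$. The next three lemmas are stated under Assumption 3.2 and (8).

The first says that a reading has almost the covariance of least squares and negligible bias.

**Lemma 3.4 (Noise term).** *For each reading with budget $m$, there are random matrices $\Xi_t$ with the following properties. Conditionally on all data preceding the reading, for any matrices $H_t$ determined by those data,*

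$$\mathbb E\exp\Big(\sum_t\langle H_t,\Xi_t\rangle\Big)\le\exp\Big(\frac{1+C\epsilon}{2m}\sum_t\|H_tC_t^{1/2}\|_F^2\Big).\tag{9}$$

*On $\mathcal E$, the remainders $B_t=Y_t-M_t-\Xi_t$ satisfy $\sum_t\|B_tC_t^{-1/2}\|_F^2\le\epsilon^2/N$.*

We next express the truth in the algorithm's coordinates. When $\Phi_\star\Phi_0^\top$ is invertible, put

$$G=(\Phi_\star\Phi_0^\top)^{-1},\quad D_\star=G\Phi_\star\Psi^\top,\quad A_t=M_t\Phi_0^\top=F_tG^{-1},\quad V=\Phi_\perp U(D_\star).$$

Then $\Phi_0+D_\star\Psi=G\Phi_\star$ and $U(D_\star)=\Phi_\perp^\top V$. Consequently,

$$GG^\top=I+D_\star D_\star^\top,\qquad V^\top V=I+D_\star^\top D_\star,\qquad\Psi\Phi_\perp^\top=V^{-1}.$$

The information norm becomes

$$|H|_s^2:=\|G^{-1}HV^{-1}\|_s^2=\sum_t\|A_tH\bar W_t(s)^{1/2}\|_F^2,\tag{10}$$

where $\bar W_t(s)=\big(U(D_\star)^\top C_tU(D_\star)+sV^\top V\big)^{-1}$. Set $\zeta=c_\star\sqrt{(rd+L)/n}$ for a large universal constant $c_\star\ge24$.

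**Lemma 3.5 (Initialization).** *On $\mathcal E$, except with probability $(T+1)e^{-4L}$, the matrix $G$ exists and, for all $t$,*

$$\hat C_t\approx C_t,\qquad\|D_\star\|\le C\epsilon,\qquad|D_\star|_{s_1}\le\zeta,\qquad\|\hat A_t-A_t\|^2\le\frac{C\nu_t(d_y+r+L)}n.\tag{11}$$

The central fact is that an error of size $\zeta$ in the information norm barely changes any task's weight, however ill-conditioned that task is.

**Lemma 3.6 (Stable weights and contraction).** *Fix the data preceding a round. Suppose that (11) holds, that $\omega(s)\le4\epsilon^2n$, and that $|D_\star-D|_s\le\zeta$ and $|D_\star-D'|_s\le\zeta$. Put*

$$W_t=W_t(D',s),\qquad\mathcal H(H)=\sum_t\hat A_t^\top\hat A_tHW_t,\qquad\|H\|_{\mathcal H}^2=\langle H,\mathcal HH\rangle.$$

*Then $\|H\|_{\mathcal H}\approx|H|_s$ for all $H$, and $\hat\omega(D',s)\approx\omega(s)$. The update (5) with budget $m$ satisfies*

$$D_\star-D_+=\mathcal T(D_\star-D)-\xi-\chi,$$

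*where:*

- *$\mathcal T$ is linear, depends only on $(A_t,\hat A_t,W_t)_t$, and has operator norm at most $C\epsilon$ for $\|\cdot\|_{\mathcal H}$;*
- *$\xi$ is conditionally $\frac{1+C\epsilon}m\mathcal H^{-1}$-subgaussian;*
- *$\|\chi\|_{\mathcal H}\le2\epsilon/\sqrt N$ on $\mathcal E$.*

Applying this lemma along the levels $s_k$ gives our main result.

**Theorem 3.7 (Main result).** *Let Assumption 3.2 hold, and let $\rho\ge0$ be any level at which the burn-in (8) holds. The output of Algorithm 1 satisfies*

$$\mathbb E\operatorname{dist}_F(\hat\Phi,\Phi_\star)^2\le(1+C\epsilon)\frac{\operatorname{tr}\mathcal I_\rho^{-1}}N+2r\delta.$$

*With probability at least $1-4\delta$, it satisfies both*

$$\operatorname{dist}_F(\hat\Phi,\Phi_\star)\le\frac{1+C\epsilon}{\sqrt N}\Big(\sqrt{\operatorname{tr}\mathcal I_\rho^{-1}}+\sqrt{2\|\mathcal I_\rho^{-1}\|\log(1/\delta)}\Big)$$

*and*

$$\operatorname{dist}(\hat\Phi,\Phi_\star)\le C\sqrt{\frac{d+\log(1/\delta)}{N\lambda_{\min}(\mathcal I_\rho)}}.$$

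The algorithm is not given $\rho$. The case $\rho=0$ is Theorem 1.1. Under (7), $\delta$ enters the burn-in only through logarithms, so the term $2r\delta$ is cheap to make negligible.

A particular positive level already improves (2), using only the unweighted diversity $\lambda$.

**Corollary 3.8 (Unweighted diversity).** *Let*

$$\nu_{\rm eff}=\sup_{v\ne0}\frac{\sum_t\nu_t\|F_tv\|^2}{\sum_t\|F_tv\|^2}\le\min\Big\{\nu_{\max},\frac{\sigma_{\rm avg}^2}\lambda\Big\}.$$

*Take $\epsilon=\epsilon_0$, let Assumption 3.2 hold, and suppose that*

$$N\ge CL^2n_0+\frac{CL}{T\lambda}\Big((d_y+r+L)\sum_t\nu_t+(rd+L)\nu_{\max}\Big).$$

*Then, with probability at least $1-4\delta$,*

$$\operatorname{dist}(\hat\Phi,\Phi_\star)\le C\sqrt{\frac{\nu_{\rm eff}\,(d+\log(1/\delta))}{\lambda NT}}.$$

*Proof.* We have $(s^{-1}-\nu_ts^{-2})I\preceq S_t(s)\preceq s^{-1}I$. For $s\ge\rho:=2\nu_{\rm eff}$, this gives $\|H\|_s^2\ge T\lambda\|H\|_F^2/(2s)$. Hence $\omega(s)\le2\omega(\infty)$ and $\lambda_{\min}(\mathcal I_\rho)\ge T\lambda/(4\nu_{\rm eff})$. Apply Theorem 3.7. ∎

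At $\rho=0$, the leading constant in Theorem 3.7 cannot be improved.

**Theorem 3.9 (Local lower bound).** *Fix an instance with $\mathbb Ex_i^{(t)}x_i^{(t)\top}=\Sigma_t$ and iid $\mathcal N(0,\sigma_t^2I)$ noise independent of the covariates. Suppose that $N\ge\pi^2\epsilon^{-3}rd\sup_{s\ge0}b(s)$. There is a family of instances, indexed by $\{\Delta:\|\Delta\|_0^2\le\pi^2rd/(\epsilon N)\}$, with the following properties.*

- *The given instance is $\Delta=0$, and all instances have the same covariate and noise laws.*
- *The representation $\Phi_\Delta$ spans the rows of $\Phi_\star+\Delta\Phi_\perp$.*
- *Across the family, $\operatorname{tr}\mathcal I^{-1}$, $a(s)$ and $b(s)$ change by factors $1\pm C\epsilon$.*
- *Every estimator satisfies*

$$\sup_\Delta\mathbb E_\Delta\operatorname{dist}_F(\hat\Phi,\Phi_\Delta)^2\ge(1-C\epsilon)\frac{\operatorname{tr}\mathcal I^{-1}}N.$$

**Remark 3.10 (Costs).** Compared with [1], the per-task burn-in of Corollary 3.8 has additional logarithmic factors. Its requirement on $NT$ scales with $rd\,\nu_{\max}$, where [1] has $d$ times an averaged noise level. `DAR` also uses the $\sigma_t$ and communicates weight matrices of size $(d-r)\times(d-r)$. Raw samples remain with their tasks.

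**Remark 3.11 (Role of $a$).** Some condition of the form $N\gtrsim a$ is necessary. For scalar labels, identity covariances and unit noise, $a(s)=1/\lambda$. When $N\ll1/\lambda$, the second term in the lower bound of [10] exceeds the first, which is the order of our spectral bound.

## 4 Examples

We first give conditions under which the burn-in holds at $\rho=0$. Let $h\le1$ be the least number such that $S_t(s)\preceq h\sum_{t'}S_{t'}(s)$ for all $t$ and $s$. It measures the largest share of information carried by one task.

**Proposition 4.1.** *In each of the following cases, $a(s)\le4\nu_{\max}/\lambda'$ and $b(s)\le4h\nu_{\max}/\lambda'$ for all $s\ge0$.*

1. *The tasks split into groups $g$ such that $|g|^{-1}\sum_{t\in g}F_t^\top F_t\succeq\lambda'I$, and $C_g\preceq C_t\preceq2C_g$ for some matrix $C_g$ and all $t\in g$. Singleton groups are allowed.*
2. *The covariances are fixed and arbitrary, and the heads are independent with $\mathbb EF_t^\top F_t\succeq\lambda'I$ and $\|F_t\|^2\le\mu'\lambda'$. Here the conclusion holds with probability at least $1-rd(2+\log_2\kappa)e^{-1/(8\mu'h)}$.*

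*Proof.* It suffices to show that $\|H\|_s^2\ge\frac{\lambda'}4\sum_t\|HS_t(s)^{1/2}\|_F^2$.

In case 1, define $S_g$ from $C_g$. Then $S_g/2\preceq S_t\preceq S_g$, and summing within groups gives the inequality with $\lambda'/2$.

In case 2, fix $s$ and put $\bar S=\sum_tS_t(s)$. The matrices $F_t^\top F_t\otimes\bar S^{-1/2}S_t(s)\bar S^{-1/2}$ have norm at most $\mu'\lambda'h$, and their means sum to at least $\lambda'I$. The matrix Chernoff bound [22] gives the inequality with $\lambda'/2$, except with probability $rd\,e^{-1/(8\mu'h)}$. Take a union bound over a dyadic grid covering $[\nu_{\max}/\kappa,\nu_{\max}]$. For every $s\ge0$, a common multiple of the $S_t(s)$ lies between $S_t(s')$ and $2S_t(s')$ for some grid point $s'$. This loses one further factor of 2. ∎

### 4.1 Linear Regression with IID and Non-Isotropic Data

Take $d=3$, $r=d_y=1$, $\Phi_\star=e_1^\top$, $F_t=1$ and standard Gaussian noise. Let the covariates be Gaussian, with covariance $\operatorname{diag}(1,\kappa,1)$ for half of the tasks and $\operatorname{diag}(1,1,\kappa)$ for the others. Then $a(s)=1$, $b(s)\le2/T$ and

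$$\frac{\operatorname{tr}\mathcal I^{-1}}N=\frac4{(1+\kappa)NT}.$$

For fixed $\epsilon$, `DAR` attains this up to $1+C\epsilon$ once $N\ge\operatorname{polylog}(\kappa T)$.

Even with the true heads, the fixed point of (3) on a given dataset is $T^{-1}\sum_t\hat M_t$. Its last two coordinates have total variance at least $1/(NT)$, because $\mathbb E\hat\Sigma_t^{-1}\succeq\Sigma_t^{-1}$. The same holds for any fixed scalar weights that sum to one. Thus the loss of order $\kappa$ comes from the weighting itself, and a sharper analysis would not remove it.

### 4.2 Linear System Identification

Consider stable linear systems, started at stationarity and driven by independent Gaussian inputs and noise. The covariate is the state-input pair, and the label is the next state. These processes are Gaussian and geometrically mixing [1, Appendix B], so (7) applies with $\gamma=1$.

Suppose that $F_t^\top F_t\succeq\lambda'I$ for every system. Proposition 4.1 applies with singleton groups. For fixed $\epsilon$, Theorem 3.7 therefore holds at $\rho=0$ once

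$$N\ge\tilde\Omega\Big(\tau d+\frac{\nu_{\max}}{\lambda'}(d_y+r+hrd)\Big).$$

No relation between the stationary covariances of different systems is needed.

## 5 Discussion and Future Work

Past an explicit burn-in, the accuracy with which a shared linear representation can be learned is given by the pooled information, and a polynomial-time algorithm reaches it without initialization.

Three questions remain open here. The burn-in still involves $\lambda_{\min}(\Sigma_t)$, so singular covariances are excluded. Assumption 3.2 excludes marginally stable systems. Finally, our lower bound is proved for noise independent of the covariates. In closed loop the covariances change with the parameter, which would require an additional argument.

## References

1. T. Zhang, L. Toso, J. Anderson, N. Matni. Sample-efficient linear representation learning from non-IID non-isotropic data. arXiv:2308.04428.
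2. S. Du, W. Hu, S. Kakade, J. Lee, Q. Lei. Few-shot learning via learning the representation, provably. ICLR, 2021.
3. N. Tripuraneni, C. Jin, M. Jordan. Provable meta-learning of linear representations. ICML, 2021.
4. L. Collins, H. Hassani, A. Mokhtari, S. Shakkottai. Exploiting shared representations for personalized federated learning. ICML, 2021.
5. K. Thekumparampil, P. Jain, P. Netrapalli, S. Oh. Sample efficient linear meta-learning by alternating minimization. arXiv:2105.08306.
6. S. Nayer, N. Vaswani. Fast and sample-efficient federated low rank matrix recovery from column-wise linear and quadratic projections. *IEEE Trans. Inf. Theory*, 2023.
7. J. Duchi, V. Feldman, L. Hu, K. Talwar. Subspace recovery from heterogeneous data with non-isotropic noise. arXiv:2210.13497.
8. S. Ding, F. Du, C. Fang. Near-optimal and efficient first-order algorithm for multi-task learning with shared linear representation. arXiv:2605.00473.
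9. T. Cai, A. Chakraborty, S. Kpotufe. The geometry of multitask learning: sharp rates for shared subspace estimation. arXiv:2610.40713.
10. X. Niu, L. Su, J. Xu, P. Yang. Collaborative learning with shared linear representations: statistical rates and optimal algorithms. Preprint, 2024.
11. T. Zhang, B. Lee, I. Ziemann, G. Pappas, N. Matni. Guarantees for nonlinear representation learning: non-identical covariates, dependent data, fewer samples. arXiv:2410.11227.
12. S. Nickell. Biases in dynamic models with fixed effects. *Econometrica*, 1981.
13. Y. Deshpande, L. Mackey, V. Syrgkanis, M. Taddy. Accurate inference for adaptive linear models. arXiv:1712.06695.
14. P. Jain, S. Kowshik, D. Nagaraj, P. Netrapalli. Streaming linear system identification with reverse experience replay. arXiv:2103.05896.
15. P. Sampson. Fitting conic sections to "very scattered" data. *Comput. Graph. Image Process.*, 1982.
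16. K. Kanatani. *Statistical Optimization for Geometric Computation*. Elsevier, 1996.
17. N. Chernov, C. Lesort. Statistical efficiency of curve fitting algorithms. *Comput. Stat. Data Anal.*, 2004.
18. I. Markovsky, M. Rastello, A. Premoli, A. Kukush, S. Van Huffel. The element-wise weighted total least-squares problem. *Comput. Stat. Data Anal.*, 2006.
19. N. Gillis, F. Glineur. Low-rank matrix approximation with weights or missing data is NP-hard. *SIAM J. Matrix Anal. Appl.*, 2011.
20. Y. Nesterov, A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.
21. U. Marteau-Ferey, F. Bach, A. Rudi. Globally convergent Newton methods for ill-conditioned generalized self-concordant losses. NeurIPS, 2019.
22. J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
23. D. Hsu, S. Kakade, T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.*, 2012.
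24. R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.
25. B. Yu. Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.*, 1994.
26. R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
27. J. Miller, A. Sanjurjo. Surprised by the hot hand fallacy? A truth in the law of small numbers. *Econometrica*, 2018.

## Appendix A. Theoretical Analysis of `DAR` (Algorithm 1)

The constant $c_\star$ is fixed in the proof of Lemma 3.5. Later constants may depend on it, and $\epsilon_0$ is chosen last.

### A.1 Preliminaries

If $X$ is $\Gamma$-subgaussian, then $\mathbb E\|X\|_F^2\le\operatorname{tr}\Gamma$. Moreover, each of the following holds with probability at least $1-e^{-u}$:

$$\|X\|_F\le\sqrt{\operatorname{tr}\Gamma}+\sqrt{2\|\Gamma\|u},\tag{12}$$

$$\|X\|\le C\sqrt{\|\Gamma\|(p+q+u)}\qquad\text{for }X\in\mathbb R^{p\times q}.\tag{13}$$

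The first follows from the main inequality of [23]. The second is the usual union bound over nets of the two unit spheres [24].

To verify (7), take $n_0=\tau\ell$ and split each cell into $\tau$ subsequences of $\ell$ samples spaced $\tau$ apart. The law of each subsequence is within total variation distance $\ell\beta(\tau)$ of the iid law [25]. Under the iid law, $\ell\ge C\gamma^4\epsilon^{-2}(d+\log(NT/\delta))$ samples give relative covariance error at most $\epsilon$, except with probability $\delta/(2NT)$ [24]. There are at most $NT/\ell$ subsequences, so the total failure probability is at most $\delta/2+NT\beta(\tau)\le\delta$. Averaging the subsequences of each cell gives $\mathcal E$.

### A.2 Bounding the Noise Term

*Proof of Lemma 3.4.* Fix a task and omit its index. Telescoping (4) gives

$$Y=M-MR_K+\sum_iw_iv_i^\top.$$

Let $\hat\Sigma_j$ be the empirical second-moment matrix of block $I_j$. On $\mathcal E$, we have $\|I-P^{-1/2}\hat\Sigma_jP^{-1/2}\|\le3\epsilon$. Since $R_j=(I-\hat\Sigma_jP^{-1})R_{j-1}$,

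$$\|P^{-1/2}R_jP^{1/2}\|\le(3\epsilon)^j.$$

It follows that

$$\sum_{i\in I_j}v_iv_i^\top=\frac{R_{j-1}^\top P^{-1}\hat\Sigma_jP^{-1}R_{j-1}}{|I_j|}\preceq\frac{(1+3\epsilon)(3\epsilon)^{2(j-1)}}{|I_j|}P^{-1}.$$

Using $|I_1|\ge(1-2\epsilon)m$ and $|I_j|\ge\epsilon2^{-j}m$, we obtain on $\mathcal E$

$$\sum_iv_iv_i^\top\preceq Q:=\frac{1+C\epsilon}m\Sigma^{-1}.$$

To avoid conditioning on $\mathcal E$, define

$$\tilde v_i=v_i\,\mathbf 1\Big\{\sum_{l\le i}v_lv_l^\top\preceq Q\Big\},\qquad\Xi=\sum_iw_i\tilde v_i^\top,$$

with $\tilde v_i=0$ if $P$ is singular. Each $\tilde v_i$ is determined before $w_i$, and $\sum_i\tilde v_i\tilde v_i^\top\preceq Q$ always. By the noise assumption,

$$\exp\Big(\sum_iw_i^\top H\tilde v_i-\frac{\sigma^2}2\sum_i\|H\tilde v_i\|^2\Big)$$

has conditional mean at most one. Since $\sum_i\|H\tilde v_i\|^2\le\operatorname{tr}(HQH^\top)$, this proves (9) for one task. The tasks remain independent given their pasts, so the bounds multiply.

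On $\mathcal E$, we have $\tilde v_i=v_i$ and hence $B=-MR_K$. Therefore

$$\sum_t\|B_tC_t^{-1/2}\|_F^2\le2T\,\mathsf{snr}\,(3\epsilon)^{2K}\le72\epsilon^2T\,\mathsf{snr}\,4^{-K}\le\frac{\epsilon^2}N,$$

where we used $3\epsilon\le1/2$ and $K\ge4L$. ∎

### A.3 Initialization

*Proof of Lemma 3.5.* The relation $\hat C_t\approx C_t$ follows from $\mathcal E$.

Let $M$, $Y$ and $\Xi$ denote the stacked matrices for the first reading. For a unit vector $v$, (9) shows that $\Xi v$ is subgaussian with block-diagonal proxy $\operatorname{diag}(2\nu_tI_{d_y}/n)$. Apply (12) over a $1/2$-net of the sphere in $\mathbb R^d$, and use $\sum_t\|B_t\|_F^2\le\nu_{\max}\epsilon^2/N$. Except with probability $e^{-4L}$, we get

$$\|Y-M\|^2\le\theta^2:=\frac Cn\Big(d_y\sum_t\nu_t+(d+L)\nu_{\max}\Big)\le\frac{CT\lambda\,\omega(\infty)}n\le C\epsilon^2T\lambda.$$

Since $M$ has rank $r$, we have $\|Y\Psi^\top\|\le\theta$ and hence $\|M\Psi^\top\|\le2\theta$. The smallest nonzero singular value of $M$ is $\sqrt{T\lambda}$, so $\|\Phi_\star\Psi^\top\|\le C\epsilon$. Thus $G$ exists and $\|D_\star\|\le C\epsilon$.

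Next, $A_tD_\star=M_t\Psi^\top$, $\bar W_t(s)\preceq I/s$ and $s_1\ge rTd_y\nu_{\max}$. Therefore

$$|D_\star|_{s_1}^2\le\frac{\|M\Psi^\top\|_F^2}{s_1}\le\frac{4r\theta^2}{s_1}\le\frac{C(d+L)}n\le\zeta^2$$

for a large enough $c_\star$.

Finally, the second reading gives $\hat A_t-A_t=(\Xi_t+B_t)\Phi_0^\top$. Conditionally on $\Phi_0$, the $d_y\times r$ matrix $\Xi_t\Phi_0^\top$ is $(2\nu_t/n)I$-subgaussian. Also $\|B_t\|^2\le\nu_t\epsilon^2/N$. Apply (13) with $u=4L$ to each task. ∎

### A.4 Bounding the Contraction Term

*Proof of Lemma 3.6.* Write $\bar W_t=\bar W_t(s)$. For $\tilde H=G^{-1}HV^{-1}$,

$$\|H\bar W_t^{1/2}\|_F=\|G\tilde HS_t(s)^{1/2}\|_F\approx\|\tilde HS_t(s)^{1/2}\|_F.\tag{14}$$

Definition 3.3 therefore gives

$$\sum_t\nu_t\|H\bar W_t^{1/2}\|_F^2\le2a(s)|H|_s^2,\qquad\max_t\nu_t\|H\bar W_t^{1/2}\|_F^2\le2b(s)|H|_s^2.\tag{15}$$

*Step 1: the weights.* Let $\Delta=D_\star-D$, so that $U(D)=U(D_\star)+\Phi_0^\top\Delta$. The matrix

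$$\begin{bmatrix}C_t^{1/2}U(D_\star)\\ \sqrt s\,V\end{bmatrix}\bar W_t^{1/2}$$

has orthonormal columns. Replacing $U(D_\star)$ by $U(D)$ changes it in spectral norm by at most

$$\sqrt{\nu_t}\,\|\Delta\bar W_t^{1/2}\|_F\le\sqrt{2b(s)}\,\zeta\le c_\star\sqrt{2\omega(s)/n}\le C\epsilon.$$

Hence $U(D)^\top C_tU(D)+sV^\top V\approx\bar W_t^{-1}$, and the same holds for $D'$. Since $V^\top V\approx I$ and $\hat C_t\approx C_t$, we conclude that

$$W_t\approx\bar W_t,\qquad\|C_t^{1/2}U(D)W_t^{1/2}\|\le1+C\epsilon.\tag{16}$$

*Step 2: the heads.* By (11), (15) and (16),

$$\sum_t\|(\hat A_t-A_t)HW_t^{1/2}\|_F^2\le\frac{C(d_y+r+L)a(s)}n|H|_s^2\le C\epsilon^2|H|_s^2.\tag{17}$$

The triangle inequality now gives $\|H\|_{\mathcal H}\approx|H|_s$. In particular, $\mathcal H$ is invertible. Together with (14) and (16), this compares every numerator and denominator in (6), so $\hat\omega(D',s)\approx\omega(s)$.

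*Step 3: the update.* Define the weighted least-squares map

$$\mathcal P[(X_t)_t]=\mathcal H^{-1}\Big(\sum_t\hat A_t^\top X_tW_t\Big).$$

Its fitted values are an orthogonal projection of the weighted data. Therefore

$$\|\mathcal P[(X_t)_t]\|_{\mathcal H}^2\le\sum_t\|X_tW_t^{1/2}\|_F^2.\tag{18}$$

We have $M_tU(D)=A_t\Delta$ and $\mathcal P[(\hat A_t\Delta)_t]=\Delta$. So the claimed decomposition holds with

$$\mathcal T\Delta=\mathcal P[((\hat A_t-A_t)\Delta)_t],\qquad\xi=\mathcal P[(\Xi_tU(D))_t],\qquad\chi=\mathcal P[(B_tU(D))_t].$$

The bound on $\mathcal T$ follows from (17) and (18). The bound on $\chi$ follows from (16), (18) and Lemma 3.4.

For the noise,

$$\langle\mathcal HH,\xi\rangle=\sum_t\langle\hat A_tHW_tU(D)^\top,\Xi_t\rangle.$$

By (9) and (16), this is conditionally subgaussian with variance proxy

$$\frac{1+C\epsilon}m\sum_t\|\hat A_tHW_t^{1/2}\|_F^2=\frac{1+C\epsilon}m\|H\|_{\mathcal H}^2.$$

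This is the assertion about $\xi$. ∎

### A.5 Proof of Theorem 3.7

Call the value of $s$ used for a round's weights its *level*. Let $E_k$ be the event that the hypotheses of Lemma 3.6 hold in rounds $1,\dots,k$, at their respective levels. Here $D$ is the current iterate and $D'$ is the point at which the weights were computed. The event $E_k$ is determined before the reading of round $k$.

By (12), the probability that $E_k$ holds and

$$\|\xi_k\|_{\mathcal H}>5\sqrt{(rd+L)/n}$$

is at most $e^{-4L}$. Remove these $2K$ events, and the exceptional event of Lemma 3.5, from $\mathcal E$. Call what remains $\mathcal E'$. Since $(T+1+2K)e^{-4L}\le\delta$, it has probability at least $1-2\delta$. Steps 1 and 2 take place on $\mathcal E'$.

**Step 1: following the path.** The choice of $K$ gives $s_{K-1}\le\min_t\lambda_{\min}(C_t)$. Hence, for $2\le k\le K$, including the final step to zero,

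$$S_t(s_{k-1})\preceq S_t(s_k)\preceq2S_t(s_{k-1}).\tag{19}$$

Moving down one level therefore multiplies $|\cdot|_s^2$ and $\omega(s)$ by at most 2.

Since $s_1\ge\nu_{\max}$, we have $I/(2s_1)\preceq S_t(s_1)\preceq I/s_1$. Thus $\omega(s_1)\le2\omega(\infty)\le\epsilon^2n/2$, and Lemma 3.5 gives $E_1$.

We show by induction that $E_k$ holds and that the level $s$ of round $k$ satisfies $\omega(s)\le2\epsilon^2n$. Assume this for round $k$, and write $\Delta_k=D_\star-D_k$. Lemma 3.6 gives

$$|\Delta_k|_s\le C\epsilon\zeta+6\sqrt{(rd+L)/n}+C\epsilon/\sqrt N\le\zeta/2.$$

If the weights are kept, the claim follows for round $k+1$. If a new level $s'$ is tested, then (19) gives $|\Delta_k|_{s'}\le\zeta$ and $\omega(s')\le4\epsilon^2n$. Lemma 3.6 applies at $s'$ and yields

$$\omega(s')/2\le\hat\omega(D_k,s')\le2\omega(s').\tag{20}$$

An accepted level therefore has $\omega(s')\le2\epsilon^2n$. This completes the induction.

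**Step 2: the final level is at most $\rho$.** Suppose that $s_k$ is tested and $s_{k-1}>\rho$. By (19) and the burn-in, $\omega(s_k)\le2\omega(s_{k-1})\le\epsilon^2n/2$. By (20), the test passes. Hence the final level $\hat s$ satisfies $\hat s\le\rho$, and the final weights satisfy

$$\|H\|_{\mathcal H}^2\ge(1-C\epsilon)\|G^{-1}HV^{-1}\|_\rho^2.\tag{21}$$

**Step 3: the rounds with fixed weights.** Rounds $K+1,\dots,2K$ share the same $\mathcal H$ and $\mathcal T$, both determined before round $K+1$. On $\mathcal E'$,

$$\Delta_{2K}=\mathcal T^K\Delta_K-\sum_{j=0}^{K-1}\mathcal T^j\chi_{2K-j}-X,\qquad X=\sum_{j=0}^{K-1}\mathcal T^j\xi_{2K-j}\mathbf 1_{E_{2K-j}}.$$

Define $Z=-G^{-1}XV^{-1}$ on $E_{K+1}\cap\{\hat s\le\rho\}$, and $Z=0$ elsewhere. This event is determined before round $K+1$, and (21) holds on it.

Condition successively on the data preceding each of the last $K$ rounds. By Lemma 3.6, $X$ is conditionally subgaussian with proxy

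$$(1+C\epsilon)\sum_{j=0}^{K-1}\frac{(C\epsilon)^{2j}}{m_{2K-j}}\,\mathcal H^{-1}.$$

The sum is at most

$$\frac1{(1-3\epsilon)N}+\sum_{j\ge1}\frac{(C\epsilon)^{2j}2^j}{\epsilon N}\le\frac{1+C\epsilon}N.$$

By (21), $Z$ is therefore $\frac{1+C\epsilon}N\mathcal I_\rho^{-1}$-subgaussian. This proxy is deterministic, so the statement holds unconditionally.

On $\mathcal E'$, the other two terms of $\Delta_{2K}$ have total $\mathcal H$-norm at most

$$2(C\epsilon)^K\zeta+4\epsilon/\sqrt N\le C\epsilon/\sqrt N.$$

Here we used $\zeta\sqrt N=c_\star\sqrt{(rd+L)(2K+2)/\epsilon}$ and $K\ge4L$. By (21), on $\mathcal E'$,

$$G^{-1}\Delta_{2K}V^{-1}=Z+Z',\qquad\|Z'\|_F\le C\epsilon\sqrt{\|\mathcal I_\rho^{-1}\|/N}.$$

**Step 4: converting to subspace distance.** Since $(\Phi_0+D_\star\Psi)\Phi_\perp^\top=0$ and $\Psi\Phi_\perp^\top=V^{-1}$,

$$\hat\Phi\Phi_\perp^\top=-(I+D_{2K}D_{2K}^\top)^{-1/2}G\,(Z+Z').$$

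The matrix multiplying $Z+Z'$ has norm at most $1+C\epsilon$. Applying (12) and (13) to $Z$ with $u=\log(1/\delta)$ proves both tail bounds. For the expectation, use $\mathbb E\|Z\|_F^2\le(1+C\epsilon)\operatorname{tr}\mathcal I_\rho^{-1}/N$, the bound on $Z'$, and $\operatorname{dist}_F^2\le r$ outside $\mathcal E'$. ∎

## Appendix B. Proof of the Local Lower Bound (Theorem 3.9)

**The family.** For task $t$, write $z=\Phi_\star x$, $u=\Phi_\perp x$ and $S_t=S_t(0)$. Put

$$\Lambda_t=\mathbb E[uz^\top]\,\mathbb E[zz^\top]^{-1},\qquad\tilde u=u-\Lambda_tz.$$

Block inversion of $\Sigma_t$ gives

$$\mathbb E\tilde u\tilde u^\top=\sigma_t^2S_t,\qquad\Phi_\star C_t\Phi_\star^\top=\sigma_t^2\mathbb E[zz^\top]^{-1}+\Lambda_t^\top S_t^{-1}\Lambda_t.$$

In particular, $\|S_t^{-1/2}\Lambda_t\|\le\sqrt{\nu_t}$. Define

$$A_t(\Delta)=F_t(I+\Delta\Lambda_t)^{-1},\qquad M_t(\Delta)=A_t(\Delta)(\Phi_\star+\Delta\Phi_\perp).$$

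On the index set, $b(s)\|\Delta\|_0^2\le\epsilon^2$ for every $s$. Hence $\sqrt{\nu_t}\|\Delta S_t^{1/2}\|_F\le\epsilon$. Since $\nu_tS_t\succeq I$, we obtain

$$\|\Delta\|\le\epsilon,\qquad\|\Delta\Lambda_t\|\le\epsilon,\qquad\|S_t^{-1/2}\Lambda_t\Delta S_t^{1/2}\|\le\epsilon.\tag{22}$$

Also, $A_t(\Delta)-F_t=-F_t\Delta\Lambda_t(I+\Delta\Lambda_t)^{-1}$ has norm at most $2\sqrt{\nu_t}\|F_t\Delta S_t^{1/2}\|_F$. Consequently,

$$\sum_t\|(A_t(\Delta)-F_t)HS_t(s)^{1/2}\|_F^2\le4\|\Delta\|_0^2\,b(s)\|H\|_s^2\le4\epsilon^2\|H\|_s^2.\tag{23}$$

**The instances have comparable parameters.** Apply (10) to instance $\Delta$ in the coordinates $(\Phi_0,\Psi)=(\Phi_\star,\Phi_\perp)$. Then $D_\star=\Delta$, and the singular values of $G$ and $V$ lie in $[1,1+\epsilon^2]$.

Because $\sqrt{\nu_t}\|\Delta S_t(s)^{1/2}\|_F\le\epsilon$, the perturbation argument in Step 1 of §A.4 gives $\bar W_t(s)\approx S_t(s)$. By (23), the form (10) is then $\approx\|H\|_s^2$. The claims about $\operatorname{tr}\mathcal I^{-1}$, $a(s)$ and $b(s)$ follow.

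**Fisher information.** We have

$$M_t(\Delta)x=F_tz+F_t(I+\Delta\Lambda_t)^{-1}\Delta\tilde u.$$

Its derivative in direction $H$ is $A_t(\Delta)H(I+\Lambda_t\Delta)^{-1}\tilde u$. The covariate law does not depend on $\Delta$. Thus the Fisher information $J(\Delta)$ of the full dataset satisfies

$$\langle H,J(\Delta)H\rangle=N\sum_t\|A_t(\Delta)H(I+\Lambda_t\Delta)^{-1}S_t^{1/2}\|_F^2\le(1+C\epsilon)N\|H\|_0^2,$$

by (22) and (23).

Choose a basis that is orthonormal for $\|\cdot\|_0$. Give the coordinates of $\Delta$ independent densities $\ell^{-1}\cos^2(\pi p/(2\ell))$ for $p\in[-\ell,\ell]$, where $\ell^2=\pi^2/(\epsilon N)$. This prior is supported in the index set, and its information is $J_{\rm prior}=\epsilon N\mathcal I$.

The matrix van Trees inequality [26] states that the Bayes mean squared error matrix of any estimator $\hat\Delta$ dominates $(\mathbb EJ(\Delta)+J_{\rm prior})^{-1}$. Taking traces,

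$$\mathbb E\|\hat\Delta-\Delta\|_F^2\ge(1-C\epsilon)\operatorname{tr}\mathcal I^{-1}/N.\tag{24}$$

**Converting to subspace distance.** In the basis $(\Phi_\star,\Phi_\perp)$, the off-diagonal block of the projector $\Phi_\Delta^\top\Phi_\Delta$ is $\psi(\Delta)=(I+\Delta\Delta^\top)^{-1}\Delta$. Let $\hat\psi$ be the corresponding block of $\hat\Phi^\top\hat\Phi$. The squared Frobenius distance between the projectors is $2\operatorname{dist}_F^2$, and this block occurs twice. Hence

$$\|\hat\psi-\psi(\Delta)\|_F\le\operatorname{dist}_F(\hat\Phi,\Phi_\Delta).$$

On the convex set $\|\Delta\|\le\epsilon$, the derivative of $\Delta-\psi(\Delta)$ has operator norm at most $3\epsilon^2$ for the Frobenius norm. So $\psi$ has a $(1-3\epsilon^2)^{-1}$-Lipschitz inverse on the image of this set. Extend that inverse to the whole space with the same constant, by Kirszbraun's theorem, and let $\hat\Delta$ be its value at $\hat\psi$. Applying (24) to $\hat\Delta$ proves the theorem. ∎

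## Appendix C. Proof of Proposition 3.1

**Part 1.** Let

$$\Sigma_\pm=\begin{bmatrix}1&\pm c\\\pm c&1\end{bmatrix},\qquad c^2=3/4.$$

At the representation $(p,1)/\sqrt{1+p^2}$, the population least-squares heads are

$$f_\pm=\frac{\sqrt{1+p^2}\,(p\pm c)}{1\pm2cp+p^2}=\pm c-\frac p2+O(p^2).$$

Their mean is $-p/2+O(p^2)$, and their mean square is $3/4+O(p^2)$. With $\hat M_t=e_1^\top$, the update (3) sends $p$ to

$$\Big(1-\frac{2\eta}{4-3\eta}\Big)p+O(p^2).$$

The multiplier lies in $(-1,1)$ for every $\eta\in(0,1)$.

**Part 2.** We use the streak selection bias of [27]. Let $q_i$ and $w_i$, for $i\ge0$, be independent uniform signs, and put $g_i=\mathbf 1\{q_iw_i=1\}$. Set $x_i=q_ie_2$ if $g_{i-1}=1$, and $x_i=q_ie_1$ otherwise.

Each $x_i$ is uniform on $\{\pm e_1,\pm e_2\}$. The noise $w_i$ is independent of $(x_{\le i},w_{<i})$. For $k\ge2$, $x_{i+k}$ is independent of $(x_{\le i+1},w_{\le i})$. The noise and mixing assumptions of [1] therefore hold with universal constants.

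On a batch of length $n$, the second coordinate of the least-squares estimate is

$$\vartheta=\frac1k\sum_{i=1}^ng_{i-1}(2g_i-1),\qquad k=\sum_{i=0}^{n-1}g_i.$$

We use the pseudoinverse, so $\vartheta=0$ when $k=0$. Given $k\ge1$, the term $i=n$ has mean zero and $g_0,\dots,g_{n-1}$ are exchangeable. Hence

$$\mathbb E[\vartheta\mid k]=\frac1k\Big(\frac{2k(k-1)}n-\frac{k(n-1)}n\Big)=\frac{2k-n-1}n.$$

Averaging over $k$ gives, for $n\ge3$,

$$\mathbb E\vartheta=-\frac1n+\frac{n+1}{n2^n}\le-\frac1{2n}.$$

The head $\hat F\in[0,2]$ is computed on the independent batch. Exchanging $g_i$ with $1-g_i$ shows that $\mathbb E\hat F=1-2^{-n}-\mathbb E\vartheta\ge1/2$. Thus $\mathbb E[\hat F\vartheta]\le-1/(4n)$ and $|\hat F\vartheta|\le2$.

By Chebyshev's inequality, $T^{-1}\sum_t\hat F_t\vartheta_t\le-1/(8n)$, except with probability at most $256n^2/T=256/n$. With $\eta=1/2$, the vector (3) then has second coordinate of magnitude at least $1/(16n)$. Its norm is at most 2, so after normalization its distance from $\Phi_\star$ is at least $1/(32n)$. ∎
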